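\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat a}
\newcommand{\hT}{\hat T}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}

\title{A Sharp Computational Threshold for Learning Incoherent\\ Overcomplete Models from Moment Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many components can be recovered in polynomial time from moments of order at most $p$, when the components are equally weighted unit vectors in $\R^d$ and the only assumption is pairwise incoherence. For every $p\ge3$, the threshold is $k=d^{(p-1)/2}$. For $k\le d^{(p-1)/2}/\polylog(d)$, we give an unsupervised algorithm that recovers every incoherent set of components, with no approximation error. For $k=d^{(p-1)/2+\eps}$, recovering even one component is NP-hard under randomized reductions. This holds even if the moments determine the components uniquely and an initialization with vanishing error is supplied. In particular, the threshold is $d$ for third order moments and $d^{3/2}$ for fourth order moments. We then consider learning incoherent spherical Gaussian mixtures and ICA models from i.i.d.\ samples. Assuming only $\NP\ne\RP$, we find the exact exponent of the noise level in the sample complexity of efficient learning, and we exhibit instances on which inefficient estimators have a smaller exponent.
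\end{abstract}

\section{Introduction}

Latent variable models explain high-dimensional data through hidden components, and in many applications there are more components than observed coordinates. Tensor methods are the main source of guarantees in this \emph{overcomplete} regime. One estimates a moment of order $p$, writes it as $\sum_{j\in[k]}a_j^{\otimes p}$, and recovers the components $a_j\in\R^d$ by decomposing this tensor. The order governs the cost, since at noise level $\zeta$ the estimate takes about $\zeta^{2p}$ samples. The basic question is therefore how large $k$ can be for a given $p$.

Some assumption on the components is needed. Anandkumar, Ge and Janzamin~\cite{AGJa} proposed \emph{incoherence}, or soft orthogonality, as a condition under which learning is both well-posed and tractable. They handle $k=o(d^{p/2})$ components given a rough initialization, and $k=O(d)$ without one. Their estimates carry an approximation error that does not shrink with the sample size, and they suggest that joint updates should remove it. Their theorems are stated for random components, and rest on a list of deterministic conditions~\cite{AGJb}, the most basic of which is that $|\ip{a_i,a_j}|\le\tilde O(1/\sqrt d)$ for $i\ne j$.

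Most later progress concerns random or generic components. In this paper, we ask what pairwise incoherence itself provides, and we answer with matching upper and lower bounds. The complexity of the problem changes from polynomial to NP-hard at $k=d^{(p-1)/2}$.

\subsection{Summary of results}

Let the components be unit vectors with $|\ip{a_i,a_j}|\le\mu$ for $i\neq j$, and suppose their moment tensors up to order $p\ge3$ are given. We first show that all components can be recovered in polynomial time whenever $k\mu^{p-1}$ is below a constant (Theorem~\ref{thm:alg}). No initialization is required, and the error is proportional to the error of the input. For $\mu=\tilde O(1/\sqrt d)$, this covers $k\le d^{(p-1)/2}/\polylog(d)$.

Our main result is that this exponent is optimal unless $\NP=\RP$ (Theorem~\ref{thm:hard}). For $k=d^{(p-1)/2+\eps}$, it is hard to find a single component to inverse polynomial accuracy. The hard instances are incoherent, have a unique decomposition, and come with an initialization of error $o(1)$. Thus a warm start does not move the threshold for exact recovery. For $p\ge4$, we also quantify the approximation error that cannot be removed. Between ranks $d^{(p-1)/2}$ and $d^{p/2}$, it is at least $\sqrt{k/d^{p/2}}$, up to a factor $d^{\eps}$.

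Finally, we turn to learning from samples (Theorem~\ref{thm:learn}). Consider incoherent Gaussian mixtures or ICA models with $k\le d^\alpha$, where $\alpha>1$ and $2\alpha$ is not an integer. The sample complexity of polynomial-time learning scales with the noise level as
\[
\zeta^{\,2\lceil2\alpha\rceil+2},
\]
and this exponent cannot be lowered unless $\NP=\RP$. For $\alpha>3/2$, an inefficient estimator achieves the exponent $2\lceil2\alpha\rceil$ on the hard instances. On a second family of instances, the gap between the two exponents is arbitrarily large.

There are two caveats. First, the threshold is a worst-case one. We do not claim that our hard instances satisfy the additional conditions of~\cite{AGJb}, so there is no conflict with the guarantees for random components. Second, our algorithm is for equal weights, which corresponds to uniform mixtures and to identically distributed sources.

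\paragraph{Overview of techniques:}
A small change in $a_j$ enters the tensor through $a_j^{\otimes(p-1)}$. These tensors are nearly orthonormal when $k\mu^{p-1}$ is small, and all three stages of our algorithm rely on this quantity. A sum-of-squares argument gives constant accuracy, constrained power updates reach accuracy $\sqrt\mu$, and joint updates converge from there.

Once $k\mu^{p-1}$ is large, there are incoherent sets that split into many groups with identical moments up to order $p-1$. We build them from tensor powers of cosets of dual BCH codes. To all vectors of one group we append the same short \emph{label}. A moment of order $p$ that involves a label has at most $p-1$ other factors, so it reveals only a low order moment of the labels. The labels are the zero-knowledge encodings of the solution of an NP-hard problem. Each label reveals the solution, but their low order moments can be computed without it. Uniqueness comes from the moments of order exactly $p$, which certify both membership in the code and the assignment of labels to groups.

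\subsection{Related work}

\paragraph{Random and generic components:}
For random third order tensors, the approximation error is removed in~\cite{AGJb}, and rank $d^{3/2}/\polylog(d)$ is reached without initialization in~\cite{GM,MSS}. Generic fourth order tensors can be decomposed up to rank of order $d^2$~\cite{FOOBI,HSS}. Wein~\cite{Wein} shows that $d^{p/2}$ is the threshold for low-degree polynomials in a random model, and subexponential algorithms beyond it are given in~\cite{Beyond}.

\paragraph{Deterministic conditions:}
Simultaneous diagonalization applies when the tensors $a_j^{\otimes\lfloor(p-1)/2\rfloor}$ are linearly independent; see, e.g.,~\cite{BCMV}. The usual coherence bound guarantees this only up to about $d^{(p-1)/4}$ components, the square root of our threshold. The sum-of-squares algorithms of~\cite{BKS,MSS} approximately recover general components from tensors of sufficiently high order, and~\cite{KKP} analyzes a power method under deterministic frame conditions. Our initialization uses the rounding theorem of Ma, Shi and Steurer~\cite{MSS} as a black box, and our certificate begins with the Cauchy--Schwarz step of~\cite{GM}.

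\paragraph{Hardness results:}
Tensor rank and many related problems are NP-hard~\cite{Hastad,HL}, but those reductions do not give incoherent instances near an algorithmic threshold. Lower bounds for learning from samples usually concern restricted algorithms, as in~\cite{AY} for ICA, or use cryptographic assumptions, as in~\cite{BRST} for non-spherical mixtures. The closest precedent is the work of Blanc, Koch, Strassle and Tan~\cite{BKST}, who derive computational-statistical tradeoffs from NP-hardness for concept classes designed for that purpose.

\paragraph{Tools from cryptography and coding:}
Proofs whose small pieces can be simulated without the witness come from zero-knowledge PCPs and private circuits~\cite{KPT,ISW}, and versions with little randomness from~\cite{IKL}. Broadbent and Grilo~\cite{BG} use such proofs to show hardness of a marginal consistency problem. Lemma~\ref{lem:encode} is a self-contained variant of these constructions. Taking sums of BCH columns to obtain pseudorandom sets is an idea of Alon~\cite{Alon}, and Claim~\ref{cl:rigid} is close in spirit to the local tests of Kaufman and Sudan~\cite{KS}. Rejection sampling from a truncated Hermite series, as in Lemma~\ref{lem:forge}, is used for density estimation in~\cite{DK}.

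\subsection{Notations and tensor preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric tensor $T$ of order $r$, let $T(u):=\ip{T,u^{\otimes r}}$, and let $T(I,u,\dots,u)\in\R^d$ be its contraction with $u$ along all modes but one. The operator $\Sym$ averages over permutations of the modes, and $\overline v:=v/\|v\|$. The order $p$ and the exponents $\alpha,\eps$ are fixed. Constants $C$ and the degrees of the polynomials $\poly(\cdot)$ may depend on them. The notation $\tilde O$ hides $\polylog(d)$ factors, and w.h.p.\ means with probability $1-o(1)$. Real numbers are supplied to any requested polynomial number of bits.

\begin{definition}
A matrix $A=[a_1\cdots a_k]\in\R^{d\times k}$ is \emph{$\mu$-incoherent} if its columns are unit vectors and $|\ip{a_i,a_j}|\le\mu$ for $i\ne j$. It is \emph{incoherent} if this holds with $\mu=(\log d)^{C_0}/\sqrt d$ for a fixed constant $C_0$. Its \emph{moment tensors} are
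\[
T_r=T_r^A:=\sum_{j\in[k]}a_j^{\otimes r},\qquad r\ge0.
\]
\end{definition}

Our upper bounds hold for every $C_0$, and our lower bounds for every sufficiently large $C_0$. Since the columns are unit vectors, $T_{r-2}$ is a partial trace of $T_r$.

\section{Moment Tensors of Latent Variable Models}\label{sec:models}

We consider observations
\[
x=Ah+\zeta g,\qquad g\sim\mathcal N(0,I_d),
\]
where $g$ is independent of the hidden vector $h\in\R^k$, and $k$ and $\zeta\ge1$ are known. If $H_r$ is the Hermite tensor of order $r$, then
\begin{equation}\label{eq:hermite}
\E[H_r(x/\zeta)]=\zeta^{-r}\,\E[(Ah)^{\otimes r}].
\end{equation}

\paragraph{Spherical Gaussian mixtures:}
Here $h$ is a uniformly random standard basis vector, and $\E[(Ah)^{\otimes r}]=T_r/k$.

\paragraph{Independent component analysis (ICA):}
Here the entries of $h$ are i.i.d.\ from a fixed centered subgaussian law with known cumulants $\kappa_r$. The cumulant tensor of $Ah$ of order $r$ is $\kappa_rT_r$.

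\medskip
In both models, the moments of $Ah$ up to order $p$ can be computed from $T_1,\dots,T_p$ in polynomial time.

\section{Learning Algorithm}

Algorithm~\ref{alg} has three stages. The first finds all components to constant accuracy. Under pairwise incoherence alone, such an estimate may still be correlated with very many other components, and a plain power update can amplify these correlations. The second stage therefore moves to a nearby point $b$ whose even moments are small before each power update. It does so by minimizing
\begin{equation}\label{eq:G}
G_{\ha}(b):=\max\Big\{1-\ip{b,\ha},\ \max_{2\le r\le p,\ r\text{ even}}\big(\hT_r(b)+p^2\psi\|b\|^2-1-k\mu^r\big)\Big\}
\end{equation}
over the unit ball, where $\hT_r$ is the input tensor and $\psi$ bounds its error. This is a convex program. The third stage fits all components jointly.

\begin{algorithm}[t]
\caption{Decomposition of incoherent moment tensors}\label{alg}
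\textbf{Input:} rank $k$, error bound $\psi$, symmetric tensors $\hT_1,\dots,\hT_p$.
\begin{enumerate}
\item \textbf{Initialization.} Run the rounding algorithm of Fact~\ref{fact:mss}, with $q=p-1$, on the system
\begin{equation}\label{eq:system}
\|u\|^2=1,\qquad \hT_p(u)\ge1-k\mu^p-\psi,\qquad \hT_r(u)\le1+k\mu^r+\psi\quad(2\le r\le p,\ r\text{ even}).
\end{equation}
Let $\ha_j$ be the top left singular vector of the $j$-th output, viewed as a $d\times d^{p-2}$ matrix.
\item \textbf{Constrained power updates.} For each $j$, repeat the following $N_1$ times. Find $b$ minimizing $G_{\ha_j}$ over the unit ball to within $\delta\mu/4$, and set $\ha_j\leftarrow\overline{\hT_p(I,b,\dots,b)}$.
\item \textbf{Joint updates.} Let $J$ be the derivative of $B\mapsto T_p^B$ at $\hat A=[\ha_1\cdots\ha_k]$, with pseudoinverse $J^+$. Let $\mathcal B:=\{B:\|b_j-\ha_j\|\le\sqrt{\delta\mu}\text{ for all }j\}$. Starting from $B=\hat A$, repeat $N_2$ times
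\[
B\leftarrow\operatorname{Proj}_{\mathcal B}\big(B+J^+(\hT_p-T_p^B)\big).
\]
\end{enumerate}
\textbf{Return} $B$.
\end{algorithm}

\paragraph{Settings of Algorithm~\ref{alg} in Theorem~\ref{thm:alg}:}
\begin{itemize}
\item Parameters: $\mu:=(c_p/k)^{1/(p-1)}$ and $\delta:=c_p^{1/(p-1)}$, for a small constant $c_p>0$.
\item Numbers of iterations: $N_1=\Theta(\log(1/\mu))$ and $N_2=\Theta(\log(k/\psi))$.
\end{itemize}

\paragraph{Conditions for Theorem~\ref{thm:alg}:}
\begin{itemize}
\item Rank condition: $p\ge3$, and $A$ is $\mu_0$-incoherent with $k\mu_0^{p-1}\le c_p$.
\item Perturbation: $\|\hT_r-T_r\|_F\le\psi\le c_p^3/d$ for all $r\le p$.
\end{itemize}

\begin{theorem}[Recovery below the threshold]\label{thm:alg}
Under these settings and conditions, Algorithm~\ref{alg} runs in time $\poly(d,\log(1/\psi))$, and w.h.p.\ its output satisfies
\[
\|B-A\|_F\le5\psi,
\]
up to a permutation of the columns and, for even $p$, their signs.
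\end{theorem}

The proof is in Appendix~\ref{app:alg}.

\begin{remark}[Fourth order ICA]
For even $p$, the algorithm uses only $T_p$ and its partial traces. With $p=4$ and $\kappa_4\ne0$, it learns every incoherent mixing matrix with $k\le d^{3/2}/\polylog(d)$ columns from the empirical fourth cumulant. The error tends to zero with the sample size. The unsupervised guarantee in~\cite{AGJa} is for $k=O(d)$ and has an error floor.
\end{remark}

\section{Hardness of Incoherent Tensor Decomposition}

Fix $p\ge3$, an exponent $\alpha$ with $(p-1)/2<\alpha\le p/2$, and $\eps>0$. Define
\begin{equation}\label{eq:eta}
\epsilon_R:=\sqrt{d^{\alpha}/d^{p/2}},\qquad
\eta_R:=\begin{cases}\epsilon_R\,d^{-\eps},&p\ge4,\\ d^{-C},&p=3,\end{cases}
\end{equation}
where $C$ is a large constant. The algorithm is only required to work on instances that satisfy all of the following promises.

\paragraph{Conditions for Theorem~\ref{thm:hard}:}
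\begin{itemize}
\item Rank condition: $A$ is incoherent and $k\le d^\alpha$.
\item Uniqueness: up to order, no other $k$ unit vectors have the moment tensors $T_1,\dots,T_p$. If $p\ge4$, then $\sum_j\delta_{a_j}$ is the only positive measure on $\R^d$ with moments $T_0,\dots,T_p$. If $p$ is even, then $T_p$ alone has a unique decomposition into $p$-th powers with positive weights.
\item Stability (for $p\ge4$): if $B$ has $k$ unit columns and $\psi\le d^{-C}$, then
\begin{equation}\label{eq:stable}
\max_{r\le p}\|T_r^B-T_r^A\|_F\le\psi\quad\Longrightarrow\quad\|B-A\|_F\le d^C\sqrt\psi\ \text{ up to a permutation}.
\end{equation}
\item Initialization: unit vectors $\ha_j^{(0)}$ with $\|\ha_j^{(0)}-a_j\|=o(\epsilon_R)$ are given for all $j\in[k]$.
\end{itemize}

\begin{theorem}[Hardness above the threshold]\label{thm:hard}
Suppose a randomized polynomial-time algorithm receives $T_1,\dots,T_p$ and the initialization. Suppose that, on every instance satisfying the conditions above, it outputs with probability at least $1/2$ a vector within distance $\eta_R$ of some $\pm a_j$. Then $\NP=\RP$.
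\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\paragraph{Proof ideas:}
Each component is a sign vector with two blocks, scaled differently. The large block is public. It makes the components incoherent and serves as the initialization. The small block carries the label. Moments of order four force any competing decomposition to consist of sign vectors, and such vectors inherit every constraint on $p$ coordinates that the true components satisfy. These constraints have no other solutions. For $p=3$, the fourth moments are replaced by the inequality $\Tr X^3\le\|X\|_F^3$ and a perturbation argument.

\medskip
For $\alpha<p/2$, the instances of Theorem~\ref{thm:hard} become easy with one more moment, by Theorem~\ref{thm:alg}. At higher rank, the order that identifies the components can be arbitrarily far below the order that efficient algorithms need.

\begin{theorem}[Unbounded gap]\label{thm:gap}
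For every $P\ge4$, there is a family of incoherent matrices with $k=O(d^{P+1})$ and the following properties. The implication~\eqref{eq:stable} holds with $p=4$ for every $\frac12$-incoherent $B$ with $k$ columns. Unless $\NP=\RP$, no randomized polynomial-time algorithm finds, from $T_1,\dots,T_P$ and with probability at least $1/2$, a vector within distance $1/d$ of some $\pm a_j$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}.

\section{Learning Gaussian Mixtures and ICA}

A \emph{learner} receives i.i.d.\ samples from a model of Section~\ref{sec:models} and an accuracy $\eta\in(0,1)$. With probability at least $2/3$, it must recover all columns to within $\eta$, up to order and sign. It is \emph{efficient} if it runs in time $\poly(d,\zeta,1/\eta)$.

\paragraph{Conditions for Theorem~\ref{thm:learn}:}
\begin{itemize}
\item Rank condition: $A$ is incoherent and $k\le d^\alpha$, where $\alpha>1$, $2\alpha$ is not an integer, and $d$ is large. Let $p:=\lceil2\alpha\rceil$.
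\item In the ICA model, the cumulants $\kappa_{p-1},\kappa_p,\kappa_{p+1}$ are nonzero.
\end{itemize}

\begin{theorem}[Sample complexity of efficient learning]\label{thm:learn}
Under these conditions, the following hold for both models.
\begin{enumerate}
\item[(a)] There is an efficient learner that uses $\zeta^{2p+2}\poly(d)/\eta^2$ samples.
\item[(b)] Unless $\NP=\RP$, for no $\eps>0$ is there an efficient learner that uses $\zeta^{2p+2-\eps}\poly(d,1/\eta)$ samples, even given an initialization with error $o(1)$.
\item[(c)] If $\alpha>3/2$, then (b) holds on a family of instances for which an inefficient learner needs only $\zeta^{2p}\poly(d,1/\eta)$ samples.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The lower bound takes $\zeta$ to be a large power of $d$, and it does not use the condition on the cumulants.

\begin{remark}[Larger gaps]\label{rem:gap}
The same proof applies to the family in Theorem~\ref{thm:gap}. There, $\zeta^{8}\poly(d,1/\eta)$ samples suffice (for ICA, provided $\kappa_3\kappa_4\ne0$), but no efficient learner succeeds with $\zeta^{2P}\poly(d,1/\eta)$ samples unless $\NP=\RP$.
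\end{remark}

\appendix

\section{Recap of Known Results}

\begin{fact}[{\cite[Theorem 5.2]{MSS}}, for the map $u\mapsto u^{\otimes q}$]\label{fact:mss}
For fixed $q$ and $\ell$, there is a randomized polynomial-time algorithm with the following guarantee. Let $\epsilon$ be below an absolute constant. Let $a_1,\dots,a_k$ be unit vectors such that the Gram matrix of the $a_j^{\otimes q}$ has norm at most $1+\epsilon$. Let $\mathcal A$ be a system of polynomial constraints on $u$ that includes $\|u\|^2=1$ and is satisfied by every $a_j$. Suppose that $\sum_j\ip{a_j,u}^{4q}\ge1-\epsilon$ has a sum-of-squares proof of degree $\ell$ from $\mathcal A$. Given $\mathcal A$ and $k$, the algorithm outputs w.h.p.\ unit tensors $B_1,\dots,B_k$ such that $\{B_j^{\otimes2}\}$ and $\{a_j^{\otimes2q}\}$ are at Hausdorff distance $O(\sqrt\epsilon)$.
\end{fact}

A \emph{NAND system} consists of at most $N$ equations $q_aq_b+q_c+1=0$ over $\F_2$ in variables $q_1,\dots,q_N$, where indices may repeat. Circuit satisfiability reduces to such systems with the number of solutions preserved. Use one variable and one equation per gate, and force the output $q_c$ to be $1$ by the equation $q_cq_b+q_c+1=0$ with a new variable $q_b$.

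\begin{fact}[Valiant and Vazirani~\cite{VV}]\label{fact:vv}
If a randomized polynomial-time algorithm solves, with constant probability, every NAND system that has exactly one solution, then $\NP=\RP$.
\end{fact}

\begin{fact}[BCH and Carlitz--Uchiyama bounds; see {\cite[Chapter 9]{MS}}]\label{fact:bch}
Let $\F$ be a field of characteristic $2$ and size $Q$, with trace $\operatorname{tr}:\F\to\F_2$. For $f\in\F^t$, write $f(x):=\sum_{i=1}^tf_ix^{2i-1}$. If $f$ is uniform, the bits $\operatorname{tr}f(x)$ at any $2t$ distinct nonzero points are independent and uniform. If $f\ne0$, then $\big|\sum_{x\in\F}(-1)^{\operatorname{tr}f(x)}\big|\le(2t-2)\sqrt Q$.
\end{fact}

\section{Proof of the Recovery Guarantee}\label{app:alg}

The matrix $A$ is $\mu$-incoherent for the value of $\mu$ in the settings. The Gram matrix of the $a_j^{\otimes(p-1)}$ is within $k\mu^{p-1}=c_p$ of the identity, so $k\le d^{p-1}$ and $\mu\ge c_p/d$. Hence
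\begin{equation}\label{eq:params}
\mu\le\delta,\qquad k\mu^{p-1}\le\delta,\qquad \psi\le c_p^2\mu\le\min\{k\mu^p/2,\ c_p\delta\mu\}.
\end{equation}
In this appendix, constants $C$ depend only on $p$, and $c_p$ is chosen small in terms of them.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Claim~\ref{cl:init}, the first stage finds every column up to sign with error $C\sqrt\delta$. For even $p$, replace $a_j$ by $-a_j$ where needed; this changes none of the tensors used. For odd $p$, we have $G_{-\ha}(-b)=G_{\ha}(b)$ and the power update is even in $b$, so the sign of $\ha_j$ is irrelevant. By Claim~\ref{cl:power}, the second stage brings every error down to $\sqrt{\delta\mu}$. By Claim~\ref{cl:joint}, the final error is at most $4\psi+2^{-N_2}\sqrt k\le5\psi$.
\end{proof}

\begin{claim}\label{cl:init}
After the first stage, w.h.p.\ and up to a permutation, $\min_\pm\|\ha_j\pm a_j\|\le C\sqrt\delta$ for all $j$.
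\end{claim}

\begin{proof}
Every $a_j$ satisfies~\eqref{eq:system}. Let $t_j:=\ip{a_j,u}$ and $S_r:=\sum_jt_j^r$. Each inequality below has a sum-of-squares proof of constant degree from~\eqref{eq:system}. Since $\pm(\hT_r(u)-S_r)\le\psi$ on the sphere, we have $S_p\ge1-\delta$, and $S_r\le1+2k\mu^r$ for even $r\le p$. By Cauchy--Schwarz,
\[
1-2\delta\le S_p^2\le\Big\|\sum_jt_j^{p-1}a_j\Big\|^2=S_{2p-2}+\sum_{i\ne j}\ip{a_i,a_j}(t_it_j)^{p-1}.
\]
For odd $p$, each $(t_it_j)^{p-1}$ is a square, so the last sum is at most $\mu S_{p-1}^2\le9\delta$. For even $p$, multiply $\ip{a_i,a_j}t_it_j\le\frac\mu2(t_i^2+t_j^2)$ by the square $(t_it_j)^{p-2}$. The sum is then at most $\mu S_pS_{p-2}\le3\mu(1+2k\mu^{p-2})\le9\delta$. In both cases, $S_{2p-2}\ge1-11\delta$.

For even $l$, the differences $S_l-S_{l+2}=\sum_jt_j^l(1-t_j^2)$ are nonnegative. They are also nonincreasing in $l$, since $\sum_jt_j^l(1-t_j^2)^2\ge0$. Let $r:=2\lfloor p/2\rfloor$. Then $r+2\le2p-2$ and $S_r\le1+2\delta$, so every difference with $l\ge r$ is at most $S_r-S_{2p-2}\le13\delta$. It follows that $S_{4(p-1)}\ge1-13p\delta$.

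Thus Fact~\ref{fact:mss} applies with $\epsilon=13p\delta$. The components are well separated, so after reordering each $B_j$ is within $C\sqrt\delta$ of $\pm a_j^{\otimes(p-1)}$. The claim follows from Wedin's bound for singular vectors.
\end{proof}

\begin{claim}\label{cl:power}
Suppose $\|\ha_j-a_j\|\le\epsilon$, where $\sqrt{\delta\mu}\le\epsilon\le C\sqrt\delta$. Then one constrained power update takes polynomial time and leaves an error of at most $\epsilon/2$.
\end{claim}

\begin{proof}
For even $r$, the function $T_r(b)$ is convex, and the Hessian of $(\hT_r-T_r)(b)$ has norm at most $p^2\psi$ on the unit ball. So~\eqref{eq:G} is convex there, and it can be minimized to the required accuracy in polynomial time.

Let $t_i:=\ip{a_i,b}$. Comparing $b$ with the feasible point $a_j$ and using~\eqref{eq:params}, we get
\[
\ip{b,\ha_j}\ge1-\epsilon^2,\qquad \sum_it_i^r\le1+k\mu^r+\epsilon^2\quad(2\le r\le p,\ r\text{ even}).
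\]
The first bound gives $\|b-a_j\|^2\le6\epsilon^2$ and $\|b\|^2\ge1-2\epsilon^2$. Hence $t_j\ge1-4\epsilon^2$, and $|t_i|\le\mu+3\epsilon\le4\epsilon$ for $i\ne j$. Let $R_r:=\sum_{i\ne j}|t_i|^r$. The second bound now gives $R_r\le k\mu^r+C\epsilon^2$ for the same values of $r$.

We have $T_p(I,b,\dots,b)=t_j^{p-1}a_j+e$, where $e:=\sum_{i\ne j}t_i^{p-1}a_i$ satisfies
\[
\|e\|^2\le R_{2p-2}+\mu R_{p-1}^2.
\]
The first term is at most $16\epsilon^2R_{2\lfloor p/2\rfloor}\le C\delta\epsilon^2$. For odd $p$, the second term is at most $C\mu\delta^2\le C\delta\epsilon^2$. For even $p$, it is at most $R_p\cdot\mu R_{p-2}\le C\epsilon^2\cdot C\delta$. The perturbation adds an error of at most $\psi\le\sqrt\delta\,\epsilon$. After normalization, the error is at most $C\sqrt\delta\,\epsilon\le\epsilon/2$.
\end{proof}

\begin{claim}\label{cl:joint}
Suppose $A\in\mathcal B$. If a joint update maps $B\in\mathcal B$ to $B'$, then $\|B'-A\|_F\le\frac12\|B-A\|_F+2\psi$.
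\end{claim}

\begin{proof}
The derivative of $B\mapsto T_p^B$ is $J_BZ=p\Sym\sum_jb_j^{\otimes(p-1)}\otimes z_j$. At $B=A$,
\[
\|J_AZ\|_F^2=p\sum_{i,j}\ip{a_i,a_j}^{p-1}\ip{z_i,z_j}+p(p-1)\sum_{i,j}\ip{a_i,a_j}^{p-2}\ip{z_i,a_j}\ip{z_j,a_i}.
\]
The terms with $i=j$ contribute at least $p\|Z\|_F^2$. The others contribute at most
$p^2(k\mu^{p-1}+\mu^{p-2}\|A\|^2)\|Z\|_F^2$ in absolute value. This is at most $3p^2\delta\|Z\|_F^2$, because $\|A\|^2\le1+k\mu$. So the least singular value of $J_A$ is at least $1$.

For $B\in\mathcal B$, write $b_j=a_j+\Delta_j$, where $\|\Delta_j\|^2\le4\delta\mu$. For $1\le r\le p-1$,
\[
\Big\|\sum_ja_j^{\otimes(p-1-r)}\otimes\Delta_j^{\otimes r}\otimes z_j\Big\|_F^2\le(4\delta\mu)^r\,(1+k\mu^{p-1-r})\,\|Z\|_F^2\le C\delta\|Z\|_F^2.
\]
Hence $\|J_B-J_A\|\le C\sqrt\delta$ on $\mathcal B$. In particular, $J$ is injective and $\|J^+\|\le2$. Since $\mathcal B$ is convex, $T_p^B-T_p^A=\bar J(B-A)$ for an operator with $\|\bar J-J\|\le C\sqrt\delta$. Before the projection, the new error is
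\[
J^+(J-\bar J)(B-A)+J^+(\hT_p-T_p),
\]
which satisfies the stated bound. Projection onto $\mathcal B$ does not increase the distance to $A$.
\end{proof}

\section{Proof of the Hardness Theorems}\label{app:hard}

\subsection{Basic definitions and lemmata}

\begin{lemma}[Encoding with computable moments]\label{lem:encode}
Fix $P\ge1$. There is a randomized polynomial-time algorithm that, given a NAND system with a unique solution $q\in\F_2^N$, outputs a table of numbers and a system of constraints on $D=O(N\log N)$ bits. Each constraint involves at most three bits. One bit is forced to be $0$, and $m:=\lceil(P+1)\log_2N\rceil$ of the bits form the \emph{seed}. The following hold.
\begin{enumerate}
\item[(i)] For each $s\in\F_2^m$, there is exactly one solution with seed $s$. Let $y(s)\in\{\pm1\}^D$ be its vector of signs. Then $q$ can be computed from any $y(s)$ in polynomial time.
\item[(ii)] W.h.p., the table lists $\E_s\prod_{i\in S}y_i(s)$ for all sets $S$ with $|S|\le P$, where $s$ is uniform.
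\item[(iii)] Some $N$ of the bits form the vector $q+\Gamma s$, where $\Gamma\in\F_2^{N\times m}$ is uniformly random.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{mask} is a vector $\beta\in\F_2^m$ together with $m$ bits holding the partial sums of $\ip{\beta,s}$. Each of these is defined by a constraint on at most three bits. Let $\ell:=5P+1$.

\emph{Shares.} For each $i\in[N]$, draw independent uniform masks $\beta_{i,1},\dots,\beta_{i,\ell}$. Let $q_{i,l}:=\ip{\beta_{i,l},s}$, and add a free bit $q_{i,0}$. We call $q_{i,0},\dots,q_{i,\ell}$ the shares of $q_i$. Their sum represents $q_i$, but it is not one of the $D$ bits.

\emph{Equations.} Substitute these sums into an equation $e$ and expand. This gives $\sum_{r=1}^Mc_{e,r}=0$, where $M=O(\ell^2)$ and each $c_{e,r}$ is a product of at most two shares. Draw masks $\gamma_{e,1},\dots,\gamma_{e,M}$ uniformly subject to $\sum_r\gamma_{e,r}=0$. Add bits, with their defining constraints, for
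\[
c_{e,r},\qquad c'_{e,r}:=c_{e,r}+\ip{\gamma_{e,r},s},\qquad \pi_{e,r}:=c'_{e,1}+\dots+c'_{e,r},
\]
and impose $\pi_{e,M}=0$. Since the masks cancel, this last constraint is equation $e$.

The seed and the bits $q_{i,0}$ determine all other bits. The constraints hold exactly when
\begin{equation}\label{eq:lastshare}
q_{i,0}=q_i+\Big\langle\sum_{l\ge1}\beta_{i,l},\,s\Big\rangle\qquad\text{for all }i.
\end{equation}
This proves (i) and (iii). It also shows that on solutions every share is an affine function of $s$.

To prove (ii), fix a set $S$ of at most $P$ bits, and let $\Sigma(s)$ be their sum. Call a mask \emph{touched} if $S$ contains one of its $m$ bits. At most $P$ masks are touched. We can write
\[
\Sigma(s)=\ip{\lambda,s}+\sum_e\sum_{r\in I_e}c'_{e,r}+(\text{at most $P$ products of at most two shares}).
\]
Here $\lambda$ depends only on $S$ and the touched masks. The sets $I_e\subseteq[M]$ depend only on $S$, and at most $P$ of them are nonempty.

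\emph{Case 1: for some $e$, there are untouched masks $\gamma_{e,r}$ and $\gamma_{e,r'}$ with $r\in I_e$ and $r'\notin I_e$.} Condition on all other masks. Then $\gamma_{e,r}$ is uniform, and $\Sigma(s)=\ip{\gamma_{e,r}+\lambda',s}+\Phi$, where $\lambda'$ is fixed and $\Phi$ is a function of $O(1)$ shares. Except with probability $O(2^{-m})$, the vector $\gamma_{e,r}+\lambda'$ lies outside the span of the linear parts of these shares. In that event $\E_s(-1)^{\Sigma(s)}=0$. We enter $0$ in the table.

\emph{Case 2: for every $e$, either $I_e$ or its complement indexes only touched masks.} On solutions $\sum_rc'_{e,r}=0$, so we may replace $I_e$ by its complement where needed. We obtain $\Sigma(s)=\ip{\lambda',s}+\Phi$, where $\lambda'$ depends only on $S$ and the touched masks, and $\Phi$ is an explicit function of at most $4P$ shares.

Let $K$ be the set of $i$ such that $q_{i,0}$ occurs in $\Phi$. For each $i\in K$, choose $l\ge1$ such that $\beta_{i,l}$ is untouched and $q_{i,l}$ does not occur in $\Phi$. This is possible since $\ell>5P$. Condition on all masks except the chosen ones. By~\eqref{eq:lastshare}, the linear parts of the $q_{i,0}$, $i\in K$, are independent uniform vectors. Except with probability $O(2^{-m})$, they are linearly independent modulo the span of $\lambda'$ and the linear parts of the other shares in $\Phi$. In that event, for uniform $s$, the bits $q_{i,0}$, $i\in K$, are uniform and independent of $\ip{\lambda',s}$ and those other shares, whatever $q$ is. So the average of $(-1)^{\ip{\lambda',s}+\Phi}$ is unchanged if we put $q=0$ in~\eqref{eq:lastshare}. We compute it by enumerating $s$, and enter it in the table.

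A union bound over $S$ gives failure probability $O(D^P2^{-m})=o(1)$.
\end{proof}

\paragraph{Parameters:}
Take a NAND system with a unique solution, and apply Lemma~\ref{lem:encode} with $P=2p$. Let $\theta:=2\alpha-p+1\in(0,1]$, so that $\epsilon_R=d^{-(1-\theta)/4}$. Fix an even integer $L\ge\max\{8/\theta,2/\eps\}$, and let $\F$ be the field of size $Q:=4^m$. Note that $D\le\sqrt Q$ for large $N$.
\begin{itemize}
\item If $p\ge4$, let $L'$ be the largest even integer not exceeding $\theta L-4$, and let $\rho:=Q^{-(L-L')/4}$.
\item If $p=3$, let $L':=0$ and $\rho:=Q^{-C_1}$, where $C_1\ge L$ is a large constant fixed in Claim~\ref{cl:three}.
\end{itemize}
In both cases $0\le L'\le L-4$. Define $t$ and $W$ by
\[
2t:=L(p-1)+L',\qquad W:=Lp\ge2t+4.
\]

\paragraph{The code:}
Components are indexed by $z=(f,s)\in\F^t\times\F_2^m$, so $k=Q^{t+1/2}$. Draw independent uniform $\phi_x\in\F_2^m$ for the nonzero $x\in\F$, and set $\phi_0:=0$. Define $v_z\in\{\pm1\}^{\F}$ by
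\[
v_z(x):=(-1)^{\operatorname{tr}f(x)+\ip{\phi_x,s}}.
\]
Then $v_z(0)=1$ and $v_z(x)v_{z'}(x)=v_{z+z'}(x)$. W.h.p.,
\begin{equation}\label{eq:bias}
|\E_xv_z(x)|\le\nu:=C\sqrt{(\log Q)/Q}\qquad\text{for all }z\ne0.
\end{equation}
This follows from Fact~\ref{fact:bch} when $s=0$, and from Hoeffding's inequality and a union bound when $s\ne0$. From now on we assume~\eqref{eq:bias} and the event in Lemma~\ref{lem:encode}(ii). Since $W-2\ge2t+2$,
\begin{equation}\label{eq:small}
k\nu^{W-2}=\tilde O(Q^{-1/2})=o(1).
\end{equation}

\paragraph{The components:}
Let $\sigma(s):=(1,(-1)^{s_1},\dots,(-1)^{s_m})$, and define
\begin{equation}\label{eq:components}
w_z:=\overline{v_z^{\otimes L/2}\otimes\sigma(s)},\qquad
a_z:=\Big(\sqrt{1-\rho^2}\;w_z\otimes w_z,\ \ \rho\;\overline{v_z^{\otimes L'}\otimes y(s)^{\otimes2}}\Big).
\end{equation}
We call the two blocks \emph{public} and \emph{secret}. The dimension is $d=(m+1)^2Q^L+D^2Q^{L'}$, so $Q^L\le d\le\tilde O(Q^L)$. We have $a_z=\Lambda\xi_z$, where $\xi_z\in\{\pm1\}^d$ and $\Lambda$ is a known diagonal matrix with entries at least $1/\poly(d)$.

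\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first check the promises. By~\eqref{eq:bias}, distinct components satisfy
\[
|\ip{a_z,a_{z'}}|\le\nu^L+\rho^2\nu^{L'}\le2\nu^L=\tilde O(1/\sqrt d).
\]
Since $L'+1\le\theta L$, we have $k\le Q^{L(p-1+\theta)/2}\le d^\alpha$. Uniqueness and stability are proved in Claims~\ref{cl:four} and~\ref{cl:three}. The vectors $\ha_z^{(0)}:=(w_z\otimes w_z,0)$ can be computed without $q$. Their error is at most $2\rho\le2Q^{-(1-\theta)L/4-1}=o(\epsilon_R)$.

By Claim~\ref{cl:moments}, we can compute $T_1,\dots,T_p$ without $q$. Run the assumed algorithm on this input. We have $\eta_R<\rho/D$. For $p=3$, this holds when $C$ in~\eqref{eq:eta} is large. For $p\ge4$, it follows from $L'>\theta L-6$, which gives $\rho/D>Q^{-(1-\theta)L/4-2}\ge\epsilon_Rd^{-2/L}$.

Suppose the output is within $\eta_R$ of $\pm a_z$. Try both signs and all $k$ values of $z$, and contract the secret block of the output with the unit vector $\overline{v_z^{\otimes L'}}$. For the right choice, the result is at distance less than $\rho/D$ from $(\rho/D)\,y(s)^{\otimes2}$, so its signs are those of $y(s)^{\otimes2}$. One coordinate of $y(s)$ is always $1$, so we obtain $y(s)$, and hence $q$. Each candidate can be checked against the NAND system. The theorem follows from Fact~\ref{fact:vv}.
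\end{proof}

\subsection{Proof of claims}

\begin{claim}\label{cl:moments}
The tensors $T_1,\dots,T_p$ can be computed in polynomial time without knowing $q$.
\end{claim}

\begin{proof}
Each entry is a known multiple of the average over $z$ of a product of at most $p$ coordinates of $\xi_z$. If all of them are public, we enumerate $z$.

Otherwise, the product consists of at most $L(p-1)+L'=2t$ factors $v_z(x)$ and at most $2p$ coordinates of $y(s)$. Here we use that the coordinates of $\sigma(s)$ are among those of $y(s)$. Fix $s$ and average over $f$. By Fact~\ref{fact:bch}, the factors $v_z(x)$ average to $1$ if every nonzero $x$ occurs an even number of times, and to $0$ otherwise. This value does not depend on $s$. The remaining average over $s$ is in the table of Lemma~\ref{lem:encode}.
\end{proof}

\begin{claim}\label{cl:rigid}
Let $p\ge3$. The only positive measure on $\{\pm1\}^d$ with the same moments of order at most $p$ as $\sum_z\delta_{\xi_z}$ is that measure itself. The same holds for the public blocks alone.
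\end{claim}

\begin{proof}
Any function of $p$ signs is a polynomial of degree at most $p$. Applying this to the indicator that a constraint fails, we see that a constraint on at most $p$ coordinates that holds for every $\xi_z$ also holds for every point $\xi$ in the support. Fix such a point.

The public coordinates of $\xi_z$ are the products $v_z(x_1)\cdots v_z(x_L)\sigma_i(s)\sigma_{i'}(s)$. Since $v_z(0)=\sigma_0(s)=1$, they include each single factor. Every coordinate with two or more nonzero indices is a product of two coordinates with fewer. So the constraints on at most three coordinates force the public block of $\xi$ to have the same form, for some sign vectors $v$ and $\sigma$ with $v(0)=\sigma_0=1$.

\emph{The vector $v$ is a codeword.} Call a tuple $(x_1,\dots,x_r)$ \emph{null} if $\prod_lv_z(x_l)=1$ for all $z$. By orthogonality of characters, $\sum_z\prod_lv_z(x_l)$ is $k$ for null tuples and $0$ for the others. A null tuple of length $r\le W=Lp$, padded with zeros, gives a constraint on $p$ public coordinates. So it also satisfies $\prod_lv(x_l)=1$. Let $b_z:=\E_xv(x)v_z(x)$. For $r\le W$, it follows that
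\[
\sum_zb_z^r=k\Pr[(x_1,\dots,x_r)\text{ is null}]=\sum_z\big(\E_xv_z(x)\big)^r.
\]
For the even exponents $r=W-2$ and $r=W$, this lies in $[1,1+o(1)]$ by~\eqref{eq:small}. Hence some $z^*$ has $b_{z^*}^2\ge1-o(1)$, and $\sum_{z\ne z^*}|b_z|^{W-1}=o(1)$. In the same way, for every $x$,
\[
\sum_zb_z^{W-1}v_z(x)=v(x)\cdot k\Pr[(x,x_2,\dots,x_W)\text{ is null}].
\]
The left side is $\operatorname{sign}(b_{z^*})v_{z^*}(x)+o(1)$, and the right side is a nonnegative multiple of $v(x)$. Thus $v=\pm v_{z^*}$, and $v(0)=1$ gives $v=v_{z^*}$. Write $z^*=(f^*,s^*)$.

\emph{The vector $\sigma$ matches the codeword.} For $i\in[m]$,~\eqref{eq:small} gives
\[
\sum_z\big(\E_xv_z(x)\big)^W\sigma_i(s)=1+o(1)>0.
\]
By orthogonality, some tuple of length $W$ therefore satisfies $\sigma_i(s)\prod_lv_z(x_l)=1$ for all $z$. This is again a constraint on $p$ public coordinates, one of which carries the factor $\sigma_i$. Applying it to $\xi$ gives $\sigma_i=\sigma_i(s^*)$.

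\emph{The secret block.} The constraints on at most three coordinates force this block to be $v^{\otimes L'}\otimes y^{\otimes2}$, where $y$ satisfies the system of Lemma~\ref{lem:encode} and its seed agrees with $\sigma$. So $y=y(s^*)$ and $\xi=\xi_{z^*}$.

Finally, $k(2\nu^L)^p=o(1)$ by~\eqref{eq:small}. So the tensors $a_z^{\otimes p}$ are linearly independent, as are the $p$-th powers of the public blocks. Every point must therefore have mass $1$.
\end{proof}

\begin{claim}\label{cl:four}
The uniqueness and stability conditions hold for $p\ge4$.
\end{claim}

\begin{proof}
Use the coordinates $\xi=\Lambda^{-1}a$. A positive measure with moments $T_0,\dots,T_p$ integrates each $(\xi_i^2-1)^2$ to zero. So it is supported on sign vectors, and Claim~\ref{cl:rigid} applies.

Next, let $p$ be even, and suppose $T_p=\sum_j\lambda_jb_j^{\otimes p}$ with $\lambda_j>0$ and $\|b_j\|=1$. Partial traces show that the fourth moments also agree. Let $\xi_0$ be a coordinate that equals $1$ on every $\xi_z$. The quartic forms $(\xi_i^2-\xi_0^2)^2$ vanish at every $b_j$, so each $\Lambda^{-1}b_j$ is a sign vector. Choose the sign of $b_j$ so that $\xi_0=1$. All lower moments are then read off from $T_p$, and Claim~\ref{cl:rigid} applies again.

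Under the hypothesis of~\eqref{eq:stable}, the sum of $(\xi_i^2-1)^2$ over the columns of $B$ is at most $\poly(d)\psi$. So each $\Lambda^{-1}b_j$ is within $\poly(d)\sqrt\psi$ of a sign vector. The moment tensors of these $k$ sign vectors have integer entries, as do those of the $\xi_z$. When $C$ is large, corresponding entries differ by less than $1$, so they are equal. By Claim~\ref{cl:rigid}, the sign vectors are the $\xi_z$ in some order.
\end{proof}

\begin{claim}\label{cl:three}
The uniqueness condition holds for $p=3$, if $C_1$ is large enough.
\end{claim}

\begin{proof}
In this proof, the polynomials $\poly(d)$ do not depend on $C_1$. The vectors $w_z$ have dimension $d_0=\tilde O(Q^{L/2})$ and entries $\pm d_0^{-1/2}$. They are $\omega$-incoherent for $\omega:=\nu^{L/2}=\tilde O(Q^{-L/4})$, and $k=Q^{L+1/2}$. View both blocks as matrices, and let $U_z:=w_zw_z^\top$.

Let $(\sqrt{1-\rho^2}X_j,\rho Y_j)$, $j\in[k]$, be unit vectors with moment tensors $T_1,T_2,T_3$. An affine function that vanishes at every $a_z$ also vanishes at these vectors, as one sees by summing its square. So $X_j$ and $Y_j$ are symmetric, with diagonal entries $1/d_0$ and $1/D$, respectively. Moreover,
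\begin{equation}\label{eq:traces}
\sum_j\|X_j\|_F^2=\sum_j\Tr X_j^3=\sum_j\Tr Y_j^3=k.
\end{equation}

\emph{Step 1: the public blocks are nearly correct.} Write $X_j=\lambda_jx_jx_j^\top+E_j$, where $\lambda_j$ is the largest eigenvalue, $\|x_j\|=1$ and $E_jx_j=0$. Since $\|X_j\|_F^2\le1/(1-\rho^2)$, every $\Tr X_j^3$ is at most $1+2\rho^2$. By~\eqref{eq:traces},
\[
\lambda_j\|X_j\|_F^2\ge\Tr X_j^3\ge1-2k\rho^2.
\]
Thus $|\lambda_j-1|$ and $\|E_j\|_F^2$ are $O(k\rho^2)$. The diagonal of $X_j$ then shows that $x_j$ is within $\poly(d)\rho$ of a vector $\tilde x_j$ with entries $\pm d_0^{-1/2}$. By the integrality argument of Claim~\ref{cl:four}, the matrices $\tilde x_j\tilde x_j^\top$ have exactly the same moments up to order three as the $U_z$. By Claim~\ref{cl:rigid}, we may reindex and choose signs so that $\tilde x_z=w_z$.

\emph{Step 2: the eigenvalues control all errors.} Let $e_z:=\lambda_z-1$, $e:=(\sum_ze_z^2)^{1/2}$ and $\Delta_z:=x_z-w_z$. From~\eqref{eq:traces},
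\[
\sum_z\big(3\|E_z\|_F^2-2\Tr E_z^3\big)=\sum_z\big(2\lambda_z^3-3\lambda_z^2+1\big)=\sum_ze_z^2\,(2\lambda_z+1).
\]
Hence $\sum_z\|E_z\|_F^2\le2e^2$. The diagonal entries satisfy $\lambda_z(x_z(i)^2-1/d_0)=-e_z/d_0-E_z(i,i)$, and $|\Delta_z(i)|\le\sqrt{d_0}\,|x_z(i)^2-1/d_0|$. Hence $\sum_z\|\Delta_z\|^2\le Cd_0e^2$.

\emph{Step 3: the errors vanish.} Equality of third moments gives $\sum_z\ip{X_z,U_{z'}}^3=\sum_z\ip{U_z,U_{z'}}^3$ for every $z'$. Let $g_{zz'}:=\ip{w_z,w_{z'}}$, and expand to first order:
\[
\Big|\sum_z\Big(g_{zz'}^6e_z+2g_{zz'}^5\ip{\Delta_z,w_{z'}}+g_{zz'}^4\ip{E_z,U_{z'}}\Big)\Big|\le\poly(d)\,e^2.
\]
The term $z=z'$ is within $\poly(d)e^2$ of $e_{z'}$, since $\ip{\Delta_z,w_z}=-\|\Delta_z\|^2/2$ and $\ip{E_z,U_z}=\Delta_z^\top E_z\Delta_z$. Apply Cauchy--Schwarz to the other terms, and sum the squares over $z'$. The Gram matrices of the $w_z$ and the $U_z$ have norms at most $2k\omega$ and $2k\omega^2$, respectively. We obtain
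\begin{align*}
e^2&\le Ck^2\Big(\omega^{12}e^2+\omega^{11}\sum_z\|\Delta_z\|^2+\omega^{10}\sum_z\|E_z\|_F^2\Big)+\poly(d)\,e^4\\
&\le\tilde O(Q^{1-L/4})\,e^2+\poly(d)\,e^4.
\end{align*}
Here $L\ge8$ and $e\le\poly(d)\rho$. For large $C_1$, this forces $e=0$. By Step 2, $X_z=U_z$ for all $z$.

\emph{Step 4: the secret blocks.} The unit norm now gives $\|Y_z\|_F=1$. Then $\Tr Y_z^3\le1$, with equality only for a projection of rank one. By~\eqref{eq:traces}, equality holds for every $z$. Since the diagonal is $1/D$, all entries of $Y_z$ are $\pm1/D$. All $k$ vectors thus lie in $\Lambda\{\pm1\}^d$, and Claim~\ref{cl:rigid} completes the proof.
\end{proof}

\subsection{The unbounded gap}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:encode} with the given $P$. Let $d:=D$, $k:=2^m$ and $a_s:=\Lambda y(s)$. The diagonal matrix $\Lambda$ spreads squared norm $1-1/d$ evenly over the $N$ coordinates in part (iii), and $1/d$ evenly over the rest. For $s\ne s'$, the vector $\Gamma(s+s')$ is uniform. By Hoeffding's inequality and a union bound, w.h.p.\ all inner products between distinct components are $O(\sqrt{m/N})=O(\log d/\sqrt d)$ in absolute value.

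The table gives $T_1,\dots,T_P$. Every entry of $a_s$ exceeds $1/d$ in absolute value, so a vector within $1/d$ of $\pm a_s$ reveals $y(s)$ and hence $q$. Hardness follows from Fact~\ref{fact:vv}.

For stability, round the columns of $\Lambda^{-1}B$ as in Claim~\ref{cl:four}. The resulting sign vectors have exactly the correct moments up to order four, so each satisfies all the constraints of Lemma~\ref{lem:encode}. They are distinct because $B$ is $\frac12$-incoherent. The system has exactly $k$ solutions, so they are the $y(s)$ in some order.
\end{proof}

\section{Proof of the Learning Theorem}\label{app:learn}

\begin{lemma}[Sampling from moments]\label{lem:forge}
Let $X\in\R^d$ be a random vector with $(\E\|X\|^r)^{1/r}\le\tau\sqrt r$ for all $r\ge1$, where $\tau\le1/4$. Let $g\sim\mathcal N(0,I_d)$ be independent of $X$. Given the moments of $X$ up to order $p$, one can sample in expected polynomial time from a law $\mathcal P$ with $\chi^2(\mathrm{law}(X+g)\,\|\,\mathcal P)\le C\tau^{2p+2}$.
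\end{lemma}

\begin{proof}
All densities and norms are with respect to the standard Gaussian measure. The density of $X+g$ is $F=\sum_{r\ge0}\ip{\E X^{\otimes r},H_r}/r!$. The terms are orthogonal, with squared norms $\|\E X^{\otimes r}\|_F^2/r!\le(3\tau^2)^r$. So the sum $F_p$ of the terms with $r\le p$ satisfies $\|F-F_p\|_2\le C\tau^{p+1}$ and $\|F_p-1\|_2\le C\tau$.

Let $\tilde F$ be $F_p$ clipped to $[1/2,3/2]$. Then $|F_p-\tilde F|\le|2(F_p-1)|^{p+1}$ pointwise, and Gaussian hypercontractivity gives $\|F_p-\tilde F\|_2\le C\tau^{p+1}$. Hence $Z:=\E\tilde F=1+O(\tau^{p+1})$. Let $\mathcal P$ have density $\tilde F/Z$, which is at least $1/3$. The divergence is at most $3\|F-\tilde F/Z\|_2^2\le C\tau^{2p+2}$. To sample from $\mathcal P$, draw a standard Gaussian vector, accept it with probability $2\tilde F/3$, and repeat until acceptance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
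We have $\E\|H_r(x/\zeta)\|_F^2\le\poly(d)$ for each fixed $r$. By~\eqref{eq:hermite} and Chebyshev's inequality, $n$ samples give w.h.p.\ all moments of $Ah$ up to order $r$ with error $\zeta^r\poly(d)/\sqrt n$. Cumulants are fixed polynomials in the moments. So, for $r\in\{p,p+1\}$ and $\psi\le1$, we can estimate $T_r$ and $T_{r-1}$, and by partial traces all lower tensors, to within $\psi$ from $\zeta^{2r}\poly(d)/\psi^2$ samples.

\emph{Part (a).} Since $\alpha<p/2$, the coherence $\mu$ of $A$ satisfies $k\mu^{p}=o(1)$. Apply Theorem~\ref{thm:alg} at order $p+1$, with $\psi=\min\{\eta/5,\,c_{p+1}^3/d\}$.

\emph{Part (b).} Suppose an efficient learner uses $n\le\zeta^{2p+2-\eps}(d/\eta)^{C}$ samples. Since $(p-1)/2<\alpha<p/2$, Theorem~\ref{thm:hard} applies at order $p$. Take an input satisfying its conditions, and set $\eta:=\eta_R$ and $\zeta:=d^{C'}$.

The vector $X:=Ah/\zeta$ satisfies the hypothesis of Lemma~\ref{lem:forge} with $\tau=O(k/\zeta)$, and its moments up to order $p$ can be computed from $T_1,\dots,T_p$. Draw $n$ samples from $\mathcal P$ and multiply them by $\zeta$. By Pinsker's inequality, their squared total variation distance from $n$ true samples is at most
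\[
Cn(k/\zeta)^{2p+2}\le\zeta^{-\eps}\poly(d),
\]
where the polynomial does not depend on $C'$. This is $o(1)$ for a large constant $C'$. On these samples and the given initialization, the learner runs in time $\poly(d)$ and recovers the components with probability at least $2/3-o(1)$. By Theorem~\ref{thm:hard}, $\NP=\RP$.

\emph{Part (c).} Here $p\ge4$, so the instances in part (b) satisfy~\eqref{eq:stable}. Estimate $T_1,\dots,T_p$ to within $\psi/2$, where $\psi:=\eta^2d^{-2C}$. Output any $k$ unit vectors whose moment tensors are within $\psi/2$ of the estimates. The true components qualify, and by~\eqref{eq:stable} every valid output has error at most $\eta$.
\end{proof}

For Remark~\ref{rem:gap}, run part (b) at order $P$ with Theorem~\ref{thm:gap} in place of Theorem~\ref{thm:hard}. Run part (c) at order four, with the output restricted to $\frac12$-incoherent matrices.

\end{document}
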